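\documentclass[12pt,a4paper]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo,microtype}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{task}{Task}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nd}{\mathcal{N}_d}
\newcommand{\Yd}{\mathtt{Y}_d}
\newcommand{\SN}{\mathtt{S}_N}
\newcommand{\ci}{\mathrm{ci}_\circ}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Exponential Quantum Advantage in Conclusive Identification: A Short Elementary Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

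\begin{document}
\maketitle

\begin{abstract}
Chattopadhyay et al.\ studied how much noiseless assistance a receiver needs in order to recognize, without error, every input that passes uncorrupted through a symmetric not-fully-corrupted classical channel. When the support graph is the Newman graph in dimension $d=4k$, they showed that classical assistance must be larger in dimension than quantum assistance by a factor of at least $\frac1d(2/1.99)^d$. Their proof quotes the Frankl--R\"odl forbidden intersection theorem. We give a self-contained proof for every multiple $d$ of four, with $1.97$ in place of $1.99$. The Frankl--R\"odl theorem is replaced by a count of disjoint pairs of sets, due to Gir\~ao and Snyder and proved here in a few lines, and by one average over the symmetries of the cube. No isoperimetric inequality, polynomial method or fact about primes is used.
\end{abstract}

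\section{Introduction}

\noindent A noisy channel in which any two inputs can be confused has no capacity in Shannon's zero-error theory~\cite{Shannon}. Chattopadhyay et al.~\cite{Source} found a use for such channels in \emph{conclusive identification}, where the receiver may abstain on a corrupted message but may never give a wrong answer. For symmetric not-fully-corrupted (SNFC) channels, they showed that the least classical assistance needed to identify all inputs is the chromatic number $\chi$ of the support graph, and that quantum assistance of dimension equal to its orthogonal rank $\xi$ is enough.

Their strongest separation~\cite[Theorem~9]{Source} concerns the Newman graph $\Yd$ with $d=4k$. The corresponding channels are useless without assistance, and
\[
\frac{\chi(\Yd)}{\xi(\Yd)}\ \ge\ \frac1d\Big(\frac{2}{1.99}\Big)^d .
\]
The difficulty lies in one fact, which is quoted there from Frankl and R\"odl~\cite{FR}: a subset of $\{\pm1\}^{4k}$ with no orthogonal pair has exponentially small density.

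\subsection*{Main Contributions}

\noindent$\checkmark$ {\it An Elementary Bound on Orthogonality-Free Sets}\smallskip

\noindent We prove this fact for every $k\ge1$ (Proposition~\ref{prop:density}). Suppose that $I$ has no orthogonal pair. Using three orthogonal vectors of length four, we encode sets as sign vectors in such a way that disjointness becomes inner product $4j$, while intersection size $|j|$ becomes orthogonality. Two families that miss an intersection size have few disjoint pairs. Hence $I$ contains few of the pairs with any given small inner product. But almost all pairs of sign vectors have small inner product, so $I$ is small.\medskip

\noindent$\checkmark$ {\it The Quantum Advantage at Full Strength}\smallskip

\noindent We derive the classical and quantum assistance costs of an SNFC channel by a single argument (Theorem~\ref{thm:cost}, which contains Theorems~1 and~4 of~\cite{Source}). We then obtain all three parts of Theorem~9 of~\cite{Source}, for every $d=4k$ and with a better base (Theorem~\ref{thm:main}). No cited result is assumed in the proofs.\medskip

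\noindent$\clubsuit$ {\it Organization}\smallskip

\noindent Section~\ref{sec:overview} recalls the definitions, and Section~\ref{sec:assist} determines the assistance costs. Section~\ref{sec:exp} proves the exponential advantage. Section~\ref{sec:disc} discusses the argument.\medskip

\noindent$\clubsuit$ {\it Related Works}\smallskip

\noindent The proof of Frankl and R\"odl~\cite{FR}, surveyed in~\cite{Ellis}, runs an algorithm on a pair of families. Each step either increases their density or widens an interval of forbidden intersections, and isoperimetric estimates handle the terminal cases. When $k$ is a prime power, algebraic arguments in the spirit of Frankl and Wilson~\cite{FW} determine the maximum size of an orthogonality-free set~\cite{Frankl,IT}. Keevash and Long~\cite{KL} deduced the general Frankl--R\"odl theorem from the Frankl--Wilson theorem, using dependent random choice and the representation of large integers as sums of almost equal primes. Kupavskii, Sagdeev and Zakharov~\cite{KSZ} gave a much more efficient reduction, which still uses the Frankl--Wilson theorem and sums of primes; see also~\cite{AKKR}. Their method gives strong asymptotic exponents, and we claim no record for the base $1.97$.

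The closest earlier work is that of Gir\~ao and Snyder~\cite{GS}. They proved that two families of subsets of a $k$-set with no cross-intersection of size $m$ have at most $\sum_{i<m}\binom ki2^{k-i}$ disjoint pairs. The case $m=1$ is the unique-disjointness bound of Kaibel and Weltge~\cite{KW}. Our Lemma~\ref{lem:disjoint} is a weak form of the Gir\~ao--Snyder bound, and we claim neither it nor its induction as new. Block encodings and averaging over a symmetry group are also standard devices. What we have not found elsewhere is the use of the disjoint-pairs bound to control the density of orthogonality-free sets, in Lemma~\ref{lem:pairs} and Proposition~\ref{prop:density}.

The exponential quantum--classical gap for orthogonal sign vectors goes back to Buhrman, Cleve and Wigderson~\cite{BCW}, who also relied on~\cite{FR}. The roles of $\chi$ and $\xi$ are the same as in exact one-way protocols for promise equality~\cite{deWolf}. The protocol in Theorem~\ref{thm:cost} and the common-neighbor construction in Theorem~\ref{thm:main}(i) are those of~\cite{Source}.

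\section{Overview}\label{sec:overview}

\noindent We use the notation of~\cite{Source}, and write $[k]=\{1,\dots,k\}$.

\begin{definition}[SNFC Channel \& Support Graph]
A channel $N:X\to X$ on a finite alphabet, with transition probabilities $P(y|x)$, is \emph{SNFC} if $P(x|x)>0$ and $P(y|x)>0\Leftrightarrow P(x|y)>0$ for all $x,y\in X$. Its \emph{support graph} $\SN$ joins distinct $x,y\in X$ when $P(y|x)>0$.
\end{definition}

\noindent The single-shot zero-error capacity $c_\circ(N)$ is the binary logarithm of the largest number of inputs no two of which share a possible output. The noiseless classical and quantum channels of dimension $\beta$ are denoted by $\mathrm{id}^c_\beta$ and $\mathrm{id}^q_\beta$.

\begin{definition}[Orthogonal Rank]
An \emph{orthogonal representation} of a graph in $\mathbb C^\beta$ assigns unit vectors to the vertices so that adjacent vertices receive orthogonal vectors. The \emph{orthogonal rank} $\xi$ is the least $\beta$ for which one exists.
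\end{definition}

\noindent A proper $\beta$-coloring is the same thing as an orthogonal representation by standard basis vectors of $\mathbb C^\beta$.

\section{Classical and Quantum Assistance}\label{sec:assist}

\subsection{Conclusive Identification Task}

\begin{task}[Conclusive Identification~\cite{Source}]
Alice sends her input $x$ through $N$, and sends a state $\rho_x$ on $\mathbb C^\beta$ through the assisting channel. For classical assistance the states are diagonal. Bob sees the output $y$ of $N$, measures the state, and either names an input or abstains. He must never name a wrong input. The input $x$ is \emph{identified} if he names it whenever it arrives uncorrupted, that is, whenever $y=x$.
\end{task}

\noindent The largest number of inputs identified by one protocol is denoted by $\ci(N\otimes\mathrm{id}^c_\beta)$ or $\ci(N\otimes\mathrm{id}^q_\beta)$. The unassisted index $\ci(N)$ is the case $\beta=1$.

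\begin{remark}
The requirement on uncorrupted inputs is part of the task as posed in~\cite{Source}, and the chromatic number formula needs it. For example, let $\SN$ consist of two copies of $\mathtt K_n$ joined by a perfect matching, with $n\ge3$. One bit naming the copy lets Bob recognize each input when it is corrupted to its partner, although $\chi(\SN)=n$.
\end{remark}

\subsection{Minimum Assistance}

\begin{theorem}\label{thm:cost}
For every SNFC channel $N:X\to X$,
\[
\ci(N\otimes\mathrm{id}^c_\beta)=|X|\iff\beta\ge\chi(\SN),
\qquad
\ci(N\otimes\mathrm{id}^q_\beta)=|X|\iff\beta\ge\xi(\SN).
\]
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Take an orthogonal representation $\{\ket{v_x}\}$ in $\mathbb C^\beta$, by standard basis vectors in the classical case. Alice sends $\ket{v_x}$. On output $y$, Bob tests the projector $\ket{v_y}\!\bra{v_y}$, names $y$ if the test succeeds, and abstains otherwise. If $y=x$, the test always succeeds. If $y\ne x$, then $y$ is adjacent to $x$ and the test always fails.

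\noindent\textbf{Necessity.} Let $E_x$ be the measurement effect for naming $x$ on output $x$. Then $\operatorname{tr}(E_x\rho_x)=1$, and $\operatorname{tr}(E_x\rho_{x'})=0$ for each neighbor $x'$ of $x$. The eigenvalues of $E_x$ lie in $[0,1]$, so the supports of $\rho_x$ and $\rho_{x'}$ lie in its eigenspaces for $1$ and $0$, respectively, and are orthogonal. Choosing a unit vector in each support gives an orthogonal representation. If the states are diagonal, we can choose standard basis vectors.
\end{proof}

\noindent The \emph{quantum advantage ratio} $\mathtt{QA}(N):=\chi(\SN)/\xi(\SN)$ is therefore the ratio of the two optimal dimensions.

\section{Exponential Quantum Advantage}\label{sec:exp}

\begin{definition}[Newman Graph~\cite{Newman}]
For $d=4k$, let $\Nd$ be the set of vectors in $\{\pm1\}^d$ with an even number of negative entries. The \emph{Newman graph} $\Yd$ has as vertices the $2^{d-2}$ antipodal pairs $\{x,-x\}\subseteq\Nd$. Two vertices are adjacent when their vectors are orthogonal.\footnote{In~\cite{Source}, the definition keeps $x$ and $-x$ separate, while Theorem~9 counts them as one vertex. The two vectors have the same neighbors, so $\chi$ and $\xi$ are unaffected. Our proof covers both conventions.}
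\end{definition}

\noindent The set $\Nd$ is a group under the entrywise product $\odot$. Two of its elements differ in an even number of positions, so their inner product is $4j$ for an integer $j$ with $|j|\le k$.

\subsection{Counting Disjoint Pairs}

For families of sets $\A,\B$, let $D(\A,\B)$ be the number of pairs $(S,T)\in\A\times\B$ with $S\cap T=\emptyset$. We say that $(\A,\B)$ \emph{avoids} $m$ if $|S\cap T|\ne m$ for all $S\in\A$ and $T\in\B$.

\begin{lemma}[cf.~\cite{GS,KW}]\label{lem:disjoint}
Let $k,m\ge0$ be integers. If $\A,\B\subseteq2^{[k]}$ and $(\A,\B)$ avoids $m$, then $D(\A,\B)\le2^{m-1}(5/2)^k$.
\end{lemma}

\begin{proof}
We use induction on $k$. If $m=0$ then $D=0$, and if $k=0<m$ then $D\le1$. For $k,m\ge1$, put
\[
\A_0=\{S\subseteq[k-1]:S\in\A\},\qquad \A_1=\{S\subseteq[k-1]:S\cup\{k\}\in\A\},
\]
and define $\B_0,\B_1$ in the same way. Then
\begin{align*}
D(\A,\B)&=D(\A_0,\B_1)+D(\A_1,\B_0)+D(\A_0,\B_0)\\
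&\le D(\A_0,\B_0\cup\B_1)+D(\A_0\cup\A_1,\B_0)+D(\A_1,\B_1).
\end{align*}
To check the inequality, fix a disjoint pair $(S,T)$. If it lies outside $\A_0\times\B_0$, compare the first two terms of each line. If it lies in $\A_0\times\B_0$, the first two terms of the second line both count it. The first line counts it three times only if it also lies in $\A_1\times\B_1$, and then so does the second.

In the second line, the first two pairs of families avoid $m$ and the third avoids $m-1$. By induction,
\[
D(\A,\B)\le\big(2^{m-1}+2^{m-1}+2^{m-2}\big)(5/2)^{k-1}=2^{m-1}(5/2)^k.\qedhere
\]
\end{proof}

\subsection{From Disjointness to Orthogonality}

In this subsection $d=4k$ with $k\ge1$, and $I\subseteq\Nd$ contains no two orthogonal vectors. For an integer $j$ with $|j|\le k$, consider the ordered pairs $(x,y)\in\Nd\times\Nd$ with $\langle x,y\rangle=4j$. Let $p_j$ be the fraction of them that lie in $I\times I$.

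\begin{lemma}\label{lem:pairs}
For every such $j$, we have $\displaystyle p_j\le\frac{2^j+2^{-j}}2\Big(\frac56\Big)^k$.
\end{lemma}

\begin{proof}
Put $m=|j|$. If $k\le2m-1$, the right side exceeds $1$: it equals $25/24$ for $m=1$, and is at least $\frac56(\frac{25}{18})^{m-1}$ for $m\ge2$. So assume that $2m\le k$.

\smallskip\noindent\textbf{Encoding.} The vectors
\[
e=(1,1,1,1),\qquad u=(1,1,-1,-1),\qquad v=(1,-1,1,-1)
\]
are pairwise orthogonal and all begin with $1$. For $S,T\subseteq[k]$, form vectors $x_S,y_T$ from $k$ blocks of length four. Block $i$ of $x_S$ is $e$ if $i\in S$, and $u$ otherwise. Block $i$ of $y_T$ is $e$ if $i\in T$, and $v$ otherwise. At this stage the inner product is $4|S\cap T|$.

Now, in every $y_T$, negate the first entry of each of the first $2m$ blocks. The inner product becomes $4(|S\cap T|-m)$. If $j>0$, also replace every $y_T$ by $-y_T$. All the resulting vectors lie in $\Nd$, and
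\begin{equation}\label{eq:code}
|S\cap T|=m\ \Rightarrow\ \langle x_S,y_T\rangle=0,
\qquad\quad
S\cap T=\emptyset\ \Rightarrow\ \langle x_S,y_T\rangle=4j.
\end{equation}

\noindent\textbf{Averaging.} Choose a permutation $\pi$ of the coordinates and a vector $w\in\Nd$, uniformly and independently. The map $g(x)=w\odot\pi(x)$ preserves $\Nd$ and inner products. It sends a fixed pair $(x,y)\in\Nd\times\Nd$ to a uniformly random pair with the same inner product. Indeed, $g(x)$ is uniform in $\Nd$ and independent of $\pi$, while $g(x)\odot g(y)=\pi(x\odot y)$ is uniform among sign vectors with coordinate sum $\langle x,y\rangle$. Define
\[
\A=\{S\subseteq[k]:g(x_S)\in I\},\qquad\B=\{T\subseteq[k]:g(y_T)\in I\}.
\]
By the first implication in~\eqref{eq:code}, $(\A,\B)$ avoids $m$ for every $g$. By the second, each of the $3^k$ disjoint pairs $(S,T)$ lies in $\A\times\B$ with probability $p_j$. Lemma~\ref{lem:disjoint} gives
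\[
3^kp_j=\E\,D(\A,\B)\le2^{m-1}(5/2)^k,
\]
and the claim follows because $2^m\le2^j+2^{-j}$.
\end{proof}

\begin{proposition}\label{prop:density}
If $d=4k$ and $I\subseteq\Nd$ contains no two orthogonal vectors, then
\[
|I|\le(85/96)^{d/8}\,|\Nd|.
\]
\end{proposition}

\begin{proof}
Choose $x,y\in\Nd$ uniformly and independently, and put $J=\langle x,y\rangle/4$. Since $J$ and $-J$ have the same distribution, Lemma~\ref{lem:pairs} gives
\[
\big(|I|/|\Nd|\big)^2=\Pr[x,y\in I]=\E\,p_J\le(5/6)^k\,\E\,2^J .
\]
The vector $x\odot y$ is uniform in $\Nd$, so it equals a given $z\in\{\pm1\}^d$ with probability $2^{-d}(1+\prod_iz_i)$. Put $a=\frac12(2^{1/4}+2^{-1/4})$ and $b=\frac12(2^{1/4}-2^{-1/4})$, so that $a^4+b^4=\frac18(2+6+\frac12)=\frac{17}{16}$. Then
\[
\E\,2^J=2^{-d}\sum_{z\in\{\pm1\}^d}\Big(1+\prod_iz_i\Big)\prod_i2^{z_i/4}=a^{4k}+b^{4k}\le\Big(\frac{17}{16}\Big)^k .
\]
Hence $(|I|/|\Nd|)^2\le(85/96)^k$.
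\end{proof}

\subsection{Advantage for Newman Channels}

\begin{theorem}\label{thm:main}
Let $d=4k$ with $k\ge1$, and let $N_d$ be an SNFC channel with support graph $\Yd$. Then:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=3pt]
\item $c_\circ(N_d)=0$;
\item $\ci(N_d)=0$;
\item $\xi(\Yd)\le d$ and $\chi(\Yd)\ge(96/85)^{d/8}$. Consequently,
\[
\mathtt{QA}(N_d)\ \ge\ \frac1d\Big(\frac{96}{85}\Big)^{d/8}\ >\ \frac1d\Big(\frac2{1.97}\Big)^d\ >\ \frac1d\Big(\frac2{1.99}\Big)^d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Any $x,y\in\Nd$ agree in an even number of positions and disagree in an even number. Negate $x$ in half of the positions of each kind. The resulting vector differs from each of $x$ and $y$ in exactly $2k$ positions, so it lies in $\Nd$ and is orthogonal to both. Thus any two inputs share a possible output.

\noindent(ii) The same construction shows that every vertex has a neighbor. Every output can therefore come from at least two inputs, and without assistance Bob must always abstain.

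\noindent(iii) Choose one vector $x$ from each antipodal pair. The vectors $x/\sqrt d$ form an orthogonal representation, so $\xi(\Yd)\le d$. A proper coloring of $\Yd$ partitions $\Nd$ into sets with no orthogonal pair. By Proposition~\ref{prop:density}, there are at least $(96/85)^{d/8}$ of these sets. Finally, $85/96<0.886<(1.97/2)^8$.
\end{proof}

\section{Discussion}\label{sec:disc}

\noindent{\it Summary of Results}\smallskip

\noindent For every multiple $d$ of four, all inputs of an SNFC channel with support graph $\Yd$ can be identified with a $d$-dimensional quantum message. A classical message needs more than $(2/1.97)^d$ values. The lower bound consists of one induction, one averaging step and one binomial sum.\medskip

\noindent{\it Role of Disjoint Pairs}\smallskip

\noindent The Frankl--R\"odl argument also splits families along a coordinate and takes unions of the parts. It tracks the product of their densities, so it has to choose between steps, balance gains against losses, and finish with a separate extremal estimate. The number of disjoint pairs instead obeys a single linear recursion, and vanishes when the forbidden size reaches zero. Lemma~\ref{lem:pairs} shows that this easier quantity is enough. The only arithmetic needed is that $d$ splits into blocks of four, so prime powers play no role and no lower threshold on $d$ appears.\medskip

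\noindent{\it Open Problem}\smallskip

\noindent The base $1.97$ comes from one particular choice of blocks. Can a different encoding bring this elementary argument close to the sharp bounds known when $k$ is a prime power~\cite{Frankl,IT}?

\end{document}
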